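# AN IMPLICIT FUNCTION THEOREM IN LAW FOR SET-VALUED MAPS WITH FINITELY MANY UNKNOWNS

Claude

*Autonomous unpublished manuscript*

Consider an inclusion $0\in F(p,x)$, where the parameter $p$ ranges over a metric space and the unknown $x$ over $R^m$. Let $G(p)$ be its set of solutions and let $x_0\in G(p_0)$. N. D. Yen [20] gave conditions on the prederivatives of $F$ under which $G$ is pseudo-Lipschitz. His theorem produces no implicit *function*, and it cannot produce a continuous one: the equation $x^2/|x|=p$ in the complex plane (the left side being $0$ at $x=0$) satisfies his conditions, yet its two solutions are interchanged when $p$ goes around the origin.

The aim of this paper is to show that the function and its Lipschitz estimate are recovered if the solution is chosen at random. For $p$ near $p_0$ we construct random solutions $x(p)\in G(p)$, with $x(p_0)=x_0$, such that
$$|E\varphi(x(p))-E\varphi(x(p'))|\le C_\alpha\,\|\nabla\varphi\|_{C^{0,\alpha}}\;d(p,p') \tag{0.1}$$
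for all $\alpha\in(0,1]$ and all $\varphi$ with bounded $\alpha$-Hölder gradient. This is possible for every pseudo-Lipschitz map with closed values in $R^m$. The values need not be convex or connected, and the parameter space is arbitrary. For $\alpha=0$ the assertion is false.

The first part of the paper deals with Ekeland's principle [12], on which the proofs in [20] rest. We show that an Ekeland point of a lower semicontinuous function on a cube can be chosen at random so that its law, tested as in (0.1), is Lipschitz with respect to uniform changes of the function (Theorem 2.1). The parametric variational principles of [13, 10] give continuous dependence, and require convexity. Perturbation by a series of bumps goes back to [9]. Exponentially distributed perturbations were used to stabilize a minimizer in [15]. Integration by parts in a linear perturbation underlies both the Steiner point and the perturbed optimizers of [4]. We combine these ideas at all scales at once, by means of an estimate that does not depend on the number of bumps.

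The second part contains the implicit function theorems. Theorem 3.1 gives (0.1). Theorem 3.2 concerns finitely many parameters: the law is then differentiable almost everywhere, and under a differentiability assumption on $F$ there are random solutions whose law is of class $C^1$. Continuous selections were known for convex values [11] and under Clarke's rank condition [1], and Lipschitz selections for convex values in $R^m$ [3, Chapter 9]. Almost everywhere differentiability of certain convex-valued maps is studied in [8]. For nonconvex values, Michael's theorem gives weakly continuous measure-valued selections, without a rate (see [18]). The random projections of [16] are Lipschitz in the projected point, the set being fixed. The closest result for moving nonconvex sets known to us is that of Chazal, Cohen-Steiner and Mérigot [6], whose boundary measures are $1/2$-Hölder in the Wasserstein distance. Corollary 3.2 gives a Lipschitz counterpart of the Steiner point for arbitrary compact subsets of a cube.

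The third part shows that the smoothness required of $\varphi$ is sharp up to a power of a logarithm. A gradient with modulus of continuity $\log^{-\beta}(1/t)$ suffices if $\beta>3$. It does not suffice if $\beta=1$, even with two parameters and two unknowns (Theorem 4.1). We do not decide the range $1<\beta\le3$. Applications to nonsmooth inequalities and nonconvex programs conclude the paper.

## 1. PRELIMINARIES

**1.** We write $|x|$ for the Euclidean norm, $d[a,M]$ for the distance from a point to a set, $\bar B(a,r)$ for a closed ball and $Q$ for the cube $[0,1]^m$. A compact-valued map is called Lipschitz if it is so for the Hausdorff distance $d_H$. The letter $C$ denotes constants depending only on $m$ and on the exponent $\beta$ below.

**DEFINITION 1.1.** For $\beta>0$ and $\varphi\in C^1(R^m)$ put
$$\|\varphi\|_\beta:=\sup_x|\nabla\varphi(x)|+\sup_{x\ne y}|\nabla\varphi(x)-\nabla\varphi(y)|\,\log^\beta\Big(e+\frac1{|x-y|}\Big).$$
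We call $\varphi$ *admissible* if $\|\varphi\|_\beta<\infty$ for some $\beta>3$.

*Remark 1.1.* For $0<\alpha\le1$ one has $\|\varphi\|_\beta\le c_{\alpha,\beta}\|\nabla\varphi\|_{C^{0,\alpha}}$. Thus every function with bounded Hölder gradient is admissible.

**DEFINITION 1.2,** [11]. A set-valued map $G$ from a metric space $P$ to $R^m$ is *pseudo-Lipschitz* with modulus $l$ around a point $(p_0,x_0)$ of its graph if there are neighbourhoods $U$ of $p_0$ and $V$ of $x_0$ such that
$$G(p)\cap V\subset G(p')+l\,d(p,p')\bar B(0,1)\qquad(p,p'\in U).$$

**DEFINITION 1.3,** (see [14]). The *slope* of a real function $v$ at $x$ is
$$|\nabla v|(x):=\limsup_{y\to x}\frac{(v(x)-v(y))_+}{|x-y|}.$$

**2.** The hypotheses of [20] are expressed in terms of P. H. Sach's prederivatives. Let $Y$ be a Banach space. For a positively homogeneous upper semicontinuous set-valued map $t:R^m\to Y$ put $c_t(y^*,h):=\sup\{\langle y^*,y\rangle\mid y\in t(h)\}$. The *Banach constant* of $t$ is
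$$-\sup_{\|y^*\|=1}\ \inf_{|h|\le1}c_t(y^*,h).$$
The map $t$ is a *prederivative* of $F:R^m\to Y$ at a point $(x,\bar y)$ of its graph if, for every $\varepsilon>0$ and all small $h$, some $y\in F(x+h)$ satisfies
$$\langle y^*,y-\bar y\rangle\le c_t(y^*,h)+\varepsilon|h|\qquad(\|y^*\|\le1).\tag{1.1}$$

The next lemma is contained in the proof of [20, Theorem 2.1].

**LEMMA 1.1.** *Let $v(x)=d[0,F(x)]=\|\bar y\|>0$ with $\bar y\in F(x)$, and let the norm of $Y$ be Fréchet differentiable at $\bar y$. If $F$ has a prederivative $t$ at $(x,\bar y)$ with Banach constant at least $\gamma>0$, then $|\nabla v|(x)\ge\gamma$.*

*Proof.* Let $y^*$ be the derivative of the norm at $\bar y$, and let $0<\varepsilon<\gamma/2$. Choose $h$ with $0<|h|\le1$ and $c_t(y^*,h)<-\gamma+\varepsilon$. The set $t(h)$ is bounded, by homogeneity and upper semicontinuity at $0$. Hence the points $y_s\in F(x+sh)$ given by (1.1) for small $s>0$ satisfy $\|y_s-\bar y\|=O(s)$. Therefore $v(x+sh)\le\|y_s\|\le\|\bar y\|-(\gamma-2\varepsilon)s+o(s)$. ∎

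**3.** Let $b$ be the centred cubic B-spline [5]. It is of class $C^2$, positive on $(-2,2)$ and zero elsewhere, and it satisfies $\sum_{j\in Z}b(s-j)=1$ and
$$8b(s)=b(2s+2)+4b(2s+1)+6b(2s)+4b(2s-1)+b(2s-2).\tag{1.2}$$
For $k\ge0$ and $v\in2^{-k}Z^m$ put
$$\psi_{kv}(x):=\prod_{i=1}^m b\big(2^k(x_i-v_i)\big).$$
For fixed $k$ these functions sum to $1$, their supports have diameter $4\sqrt m\,2^{-k}$, and at most $J:=4^m$ of them are positive at any point. Let $V_k$ be the set of $v$ for which $\psi_{kv}$ does not vanish identically on $Q$. It has $N_k=(2^k+3)^m$ elements.

**LEMMA 1.2.** *If $\|\varphi\|_\beta<\infty$, then uniformly on $Q$*
$$\varphi=\varphi(0)+\sum_{k\ge0}\sum_{v\in V_k}c_{kv}\psi_{kv},\qquad |c_{kv}|\le C\,2^{-k}(k+2)^{-\beta}\|\varphi\|_\beta .$$

*Proof.* The functions $S_k=\sum_v\varphi(v)\psi_{kv}$ converge uniformly to $\varphi$. Put $c_{0v}=\varphi(v)-\varphi(0)$. For $k\ge1$, applying (1.2) in each variable gives
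$$S_{k-1}=\sum_v\Big(\sum_u\lambda_{vu}\varphi(u)\Big)\psi_{kv},$$
where the weights $\lambda_{vu}$ are products of the one-dimensional weights $(\frac18,\frac68,\frac18)$ and $(\frac12,\frac12)$. For fixed $v$ they sum to $1$, are symmetric about $v$, and vanish unless $|u-v|\le\sqrt m\,2^{1-k}$. Thus $S_k-S_{k-1}$ has the coefficients
$$c_{kv}=-\sum_u\lambda_{vu}\big(\varphi(u)-\varphi(v)-\langle\nabla\varphi(v),u-v\rangle\big).$$
The estimate follows from the mean value theorem. ∎

## 2. A RANDOM FORM OF EKELAND'S PRINCIPLE

Put
$$T_k:=\log(N_k+1),\qquad a_k:=\frac{c\,2^{-k}}{(k+2)^2\log^2(k+2)},$$
where $c>0$ will depend only on $m$. Let $\xi_{kv}$ ($k\ge0$, $v\in V_k$) be independent random variables, $\xi_{kv}$ having the density $e^{-s}/(1-e^{-T_k})$ on $[0,T_k]$. We regard them as the coordinates of a point $\xi$ of the compact product $\Omega$ of these intervals. Define
$$\Phi(x):=-\sum_{k\ge0}a_k\sum_{v\in V_k}\xi_{kv}\psi_{kv}(x).$$
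The $k$-th term is at most $a_kT_k$ in absolute value, and its gradient is at most $C2^ka_kT_k$. Since $T_k\le C(k+2)$, both bounds are summable. We fix $c$ so small that, for every $\xi\in\Omega$,
$$\Phi\in C^1(R^m),\qquad -1\le\Phi\le0,\qquad|\nabla\Phi|\le1 .$$

Let $\mathcal F$ be the class of lower semicontinuous functions $f:Q\to R\cup\{+\infty\}$ that are not identically $+\infty$. For $f\in\mathcal F$ let $W_f:=\min_Q(f+\Phi)$, and let $X_f$ be the lexicographically first minimizer. The function $W_f$ is continuous on $\Omega$. The map sending $\xi$ to the set of minimizers has compact graph, so $X_f$ is Borel measurable.

**THEOREM 2.1.** *Let $f,g\in\mathcal F$ and $\delta>0$ satisfy $f\le g+\delta$ and $g\le f+\delta$. Then*

*1. The minimizer of $f+\Phi$ is almost surely unique. For every $\xi\in\Omega$,*
$$f(X_f)\le\inf f+1,\qquad f(X_f)\le f(y)+|y-X_f|\quad(y\in Q).\tag{2.1}$$

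*2. For every $\beta>3$ and every $\varphi$ with $\|\varphi\|_\beta<\infty$,*
$$|E\varphi(X_f)-E\varphi(X_g)|\le C\,\|\varphi\|_\beta\,\delta .\tag{2.2}$$

*3. One has*
$$E|X_f-X_g|\le C\,\delta\log^4(e+1/\delta).\tag{2.3}$$

*Proof.* The inequalities (2.1) hold for every minimizer, by the bounds on $\Phi$ and $\nabla\Phi$.

Fix an index $(k,v)$ and write $\psi=\psi_{kv}$. Freeze all coordinates of $\xi$ except $s=\xi_{kv}$, and denote the resulting function $W_f$ by $h_f(s)$. It is a minimum of affine functions of $s$ with slopes $-a_k\psi(x)$. It is therefore concave, nonincreasing and Lipschitz. If $x$ is any minimizer at $s$, then $-a_k\psi(x)$ is a supergradient of $h_f$ at $s$. It follows that $\psi(X_f)$ is nondecreasing in $s$ and that
$$h_f'(s)=-a_k\psi(X_f)\quad\text{for almost every } s.\tag{2.4}$$
It also follows that $\psi$ is constant on the set of minimizers for almost every $s$. By Fubini's theorem, almost surely this is true of all the $\psi_{kv}$. The set of minimizers then has diameter at most $4\sqrt m\,2^{-k}$ for every $k$, which proves uniqueness. Only large $k$ are needed here, so uniqueness also holds almost surely when one coordinate of $\xi$ is given a prescribed value.

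We turn to (2.2). For a Lipschitz function $h$ on $[0,T_k]$, integration by parts and the equality $e^{T_k}-1=N_k$ give
$$Eh'(\xi_{kv})=E\big[h(\xi_{kv})-h(0)\big]+\frac{h(T_k)-h(0)}{N_k}.$$
Let $W_f^0$ and $W_f^1$ be the values of $W_f$ when $\xi_{kv}$ is replaced by $0$ and by $T_k$. By (2.4),
$$-a_kE\psi(X_f)=E\big[W_f-W_f^0\big]+\frac1{N_k}E\big[W_f^1-W_f^0\big].\tag{2.5}$$

Since $|W_f-W_g|\le\delta$ everywhere on $\Omega$, each bracket in (2.5) changes by at most $2\delta$ when $f$ is replaced by $g$. Moreover, *the first bracket vanishes whenever $\psi(X_f)=0$*. Indeed, replacing $\xi_{kv}$ by $0$ does not decrease $f+\Phi$ anywhere, and in this case it leaves the value at $X_f$ unchanged. Subtracting from (2.5) the same identity for $g$, we obtain
$$a_k|E\psi(X_f)-E\psi(X_g)|\le2\delta\Big(\Pr[\psi(X_f)>0]+\Pr[\psi(X_g)>0]+\frac1{N_k}\Big).$$
At most $J$ functions of level $k$ are positive at a given point. Summation over $v$ therefore gives
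$$\sum_{v\in V_k}|E\psi_{kv}(X_f)-E\psi_{kv}(X_g)|\le\frac{2(2J+1)\delta}{a_k}.\tag{2.6}$$

Now expand $\varphi$ by Lemma 1.2. By (2.6), the contribution of level $k$ to $E\varphi(X_f)-E\varphi(X_g)$ is at most
$$C\,\|\varphi\|_\beta\,\delta\,(k+2)^{2-\beta}\log^2(k+2)\tag{2.7}$$
in absolute value. These bounds are summable for $\beta>3$, and (2.2) follows.

To prove (2.3), let $\mathcal E_{kv}$ be the event that $\psi_{kv}(X_f)\ge1/J$ and $\psi_{kv}(X_g)=0$. Freeze the other coordinates as before. By monotonicity, the values of $s=\xi_{kv}$ for which $\mathcal E_{kv}$ occurs form an interval $I$. Almost everywhere on $I$ we have $(h_f-h_g)'\le-a_k/J$, so the length of $I$ is at most $2J\delta/a_k$.

Suppose $I$ is nonempty, with left end $s_0$. The density of $\xi_{kv}$ on $I$ is at most its value at $s_0$, which equals $\Pr[\xi_{kv}>s_0]+1/N_k$. Also $\psi_{kv}(X_f)>0$ for all $s>s_0$. Integrating over the other coordinates, we get
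$$\Pr\mathcal E_{kv}\le\frac{2J\delta}{a_k}\Big(\Pr[\psi_{kv}(X_f)>0]+\frac1{N_k}\Big).$$
For each $k$, some $\psi_{kv}(X_f)$ is at least $1/J$. So if none of the events $\mathcal E_{kv}$, $v\in V_k$, occurs, then $X_f$ and $X_g$ lie in the support of one $\psi_{kv}$. Hence
$$\Pr\big[\,|X_f-X_g|>4\sqrt m\,2^{-k}\big]\le\frac{2J(J+1)\delta}{a_k}.$$
Consequently, for every integer $K\ge0$,
$$E|X_f-X_g|\le C2^{-K}+C\delta\sum_{k\le K}\frac{2^{-k}}{a_k}\le C2^{-K}+C\delta(K+2)^4 .$$
It remains to take the least $K$ with $2^{-K}\le\delta$. ∎

Formula (2.5) also gives derivatives.

**THEOREM 2.2.** *Let $O\subset R^n$ be open and let $f_p\in\mathcal F$, $p\in O$, satisfy $f_p\le f_q+L|p-q|$. Put $e_\varphi(p):=E\varphi(X_{f_p})$. Then*

*1. Outside one set of measure zero, all the functions $e_\varphi$ with admissible $\varphi$ are differentiable.*

*2. Suppose that, whenever $p\in O$ and $\xi\in\Omega$ are such that $f_p+\Phi$ has a single minimizer, the function $q\mapsto W_{f_q}(\xi)$ is strictly differentiable at $p$. Then $e_\varphi\in C^1(O)$ for every admissible $\varphi$.*

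*Proof.* By (2.6) the countably many functions $e_{kv}(p):=E\psi_{kv}(X_{f_p})$ are Lipschitz. By (2.7), the series $e_\varphi=\varphi(0)+\sum_k\sum_vc_{kv}e_{kv}$ converges in the Lipschitz seminorm. Hence $e_\varphi$ is differentiable wherever all the $e_{kv}$ are, and assertion 1 follows from Rademacher's theorem.

For assertion 2 it is likewise enough to treat $e_{kv}$. Fix $p$. Each of $W_{f_q}$, $W^0_{f_q}$ and $W^1_{f_q}$ is $L$-Lipschitz in $q$. Each is almost surely strictly differentiable at $p$, because uniqueness holds almost surely even with $\xi_{kv}$ prescribed. By dominated convergence their expectations are strictly differentiable at $p$, and by (2.5) so is $e_{kv}$. A function that is strictly differentiable at every point is of class $C^1$. ∎

## 3. RANDOM IMPLICIT FUNCTIONS

Let $P$ be a metric space, $Y$ a normed space and $F:P\times R^m\to Y$ a set-valued map with $0\in F(p_0,x_0)$. Put
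$$G(p):=\{x\mid0\in F(p,x)\},\qquad v_p(x):=d[0,F(p,x)].$$
We assume that near $(p_0,x_0)$ the number $v_p(x)$ is finite and vanishes only for $x\in G(p)$. This is so if the values of $F$ are nonempty and closed, or if the distance is attained.

**THEOREM 3.1.** *Let $A$ be an open neighbourhood of $p_0$, let $B=\bar B(x_0,r)$ with $0<r\le1/2$, and let $\gamma,l>0$. Suppose that for all $p,p'\in A$:*

*(a) $v_p$ is lower semicontinuous on $B$;*

*(b) $|\nabla v_p|(x)\ge\gamma$ at every interior point $x$ of $B$ with $v_p(x)>0$;*

*(c) $|v_p(x)-v_{p'}(x)|\le l\,d(p,p')$ for $x\in B$.*

*Then there are open neighbourhoods $U$ of $p_0$ and $V$ of $x_0$, and random vectors $x(p,z)$, $(p,z)\in U\times V$, defined on one probability space, such that*

*1. For every outcome, $x(p,z)\in G(p)$ and*
$$|x(p,z)-z|\le\min\Big\{3\,d[z,G(p)],\ \frac4\gamma\,d[0,F(p,z)]\Big\}.\tag{3.1}$$

*2. If $\beta>3$ and $\delta:=\frac{4l}\gamma d(p,p')+2|z-z'|>0$, then*
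$$|E\varphi(x(p,z))-E\varphi(x(p',z'))|\le C\|\varphi\|_\beta\,\delta,\tag{3.2}$$
$$E|x(p,z)-x(p',z')|\le C\delta\log^4(e+1/\delta).\tag{3.3}$$

*In particular, $x(p):=x(p,x_0)$ satisfies $x(p_0)=x_0$ and (0.1).*

*Proof.* After a translation, $x_0$ is the centre of $Q$, so that $B\subset Q$. Set
$$U=\{p\in A\mid 8l\,d(p,p_0)<\gamma r\},\qquad V=\{z\mid|z-x_0|<r/8\}.$$
Define
$$f_{p,z}(x):=\frac4\gamma v_p(x)+2|x-z|\quad(x\in B),\qquad f_{p,z}:=+\infty\ \text{ on }Q\setminus B,$$
and let $\bar x=x(p,z):=X_{f_{p,z}}$. Assertion 2 follows from (c) and Theorem 2.1.

By (2.1), for every $y\in B$,
$$\frac4\gamma v_p(\bar x)+2|\bar x-z|\le\frac4\gamma v_p(y)+2|y-z|+|y-\bar x|.$$
The triangle inequality gives two consequences:
$$|\bar x-z|\le\frac4\gamma v_p(y)+3|y-z|,\tag{3.4}$$
$$v_p(\bar x)\le v_p(y)+\frac{3\gamma}4|y-\bar x|.\tag{3.5}$$
Taking $y=x_0$ in (3.4) and using $v_p(x_0)\le l\,d(p,p_0)$, we find $|\bar x-z|<7r/8$. Thus $\bar x$ is interior to $B$. Now (3.5) gives $|\nabla v_p|(\bar x)\le3\gamma/4$, and (b) forces $v_p(\bar x)=0$.

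The second bound in (3.1) is (3.4) with $y=z$. For the first, apply (3.4) to the points $y\in G(p)\cap B$, and note that $|y-z|>7r/8>|\bar x-z|$ for $y\notin B$. ∎

*Remark 3.1.* When the unknown is finite-dimensional, the hypotheses of [20, Theorem 3.1] imply ours. Upper semicontinuity of $F(p,\cdot)$ gives (a). The lower bound on the Banach constants gives (b), by Lemma 1.1. The Lipschitz condition on $F(\cdot,x)$ gives (c).

In fact any criterion for the pseudo-Lipschitz property may be used.

**COROLLARY 3.1.** *Let $G:P\to R^m$ have closed values and be pseudo-Lipschitz around $(p_0,x_0)$ with modulus $l>0$. Then the conclusions of Theorem 3.1 hold with $F(p,x)=x-G(p)$ and $\gamma=1$.*

*Proof.* For $p$ near $p_0$ the function $v_p(x)=d[x,G(p)]$ is continuous, has slope $1$ outside $G(p)$, and satisfies $v_p(x)\le|x-x_0|+l\,d(p,p_0)$. So for $(p,x)$ near $(p_0,x_0)$, the points of $G(p)$ nearest to $x$ lie in the neighbourhood $V$ of Definition 1.2. That definition then gives (c). ∎

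**THEOREM 3.2.** *Let $P=R^n$ and let the hypotheses of Theorem 3.1 hold. Then*

*1. For each $z\in V$ and almost every $p\in U$, all the functions $E\varphi(x(\cdot,z))$ with admissible $\varphi$ are differentiable at $p$.*

*2. Suppose in addition that*

*(d) there is a continuous $m\times n$ matrix function $M$ on $Z=\{(p,x)\in A\times B\mid x\in G(p)\}$ such that, at each point of $Z$,*
$$d\big[0,F(p+h,\,x+M(p,x)h)\big]=o(|h|)\qquad(h\to0).$$

*Then there are random vectors $\tilde x(p)\in G(p)\cap B$, $p\in U$, such that $E\varphi(\tilde x(\cdot))\in C^1(U)$ for every admissible $\varphi$.*

*Proof.* Assertion 1 follows from Theorem 2.2.

For assertion 2, replace the penalty $2|x-z|$ in the preceding proof by the smooth $2$-Lipschitz function $\theta(x)=2(|x-x_0|^2+r^2/16)^{1/2}$. Thus $f_p=\frac4\gamma v_p+\theta$ on $B$, and $\tilde x(p):=X_{f_p}$. Comparison with $y=x_0$ in (2.1) gives
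$$|\tilde x(p)-x_0|\le\frac{4l}\gamma|p-p_0|+\frac r2<r.$$
Inequality (3.5) holds as before, so $\tilde x(p)\in G(p)$.

Fix $\xi\in\Omega$ and write $W(q)=W_{f_q}(\xi)$ and $x_q=\tilde x(q)$. Evaluating $f_{q+h}+\Phi$ at $x_q+M(q,x_q)h$ and using (d), we get
$$W(q+h)\le W(q)+\langle\nabla(\theta+\Phi)(x_q),M(q,x_q)h\rangle+o(|h|).$$
Hence, at every point $q$ where the Lipschitz function $W$ is differentiable,
$$\nabla W(q)=M(q,x_q)^T\nabla(\theta+\Phi)(x_q).$$

Suppose that $f_p+\Phi$ has a single minimizer. As $q\to p$ we have $f_q\to f_p$ uniformly on the compact set $B$, so $x_q\to x_p$ by lower semicontinuity. Thus $\nabla W(q)$ has a limit as $q\to p$ through the points of differentiability. For a Lipschitz function this implies strict differentiability at $p$ [7, Theorem 2.5.1 and Proposition 2.2.4]. Theorem 2.2 now applies. ∎

*Remark 3.2.* Condition (d) holds if, for $(p,x)\in Z$, the map $F$ has a linear prederivative $(h,u)\mapsto L_1h+L_2u$ at $((p,x),0)$ which depends continuously on $(p,x)$ and in which $L_2$ is surjective. One takes $M=-L_2^+L_1$, where $L_2^+$ is the least-norm right inverse. In assertion 2 we do not claim that $\tilde x(p_0)=x_0$.

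The parameter may also be the set itself.

**COROLLARY 3.2.** *To each nonempty compact set $K\subset Q$ one can assign a probability measure $\mu_K$ whose support is exactly $K$, in such a way that for every $\beta>3$*
$$\Big|\int\varphi\,d\mu_K-\int\varphi\,d\mu_{K'}\Big|\le C\|\varphi\|_\beta\,d_H(K,K').$$

*Proof.* Let $(z_j)_{j\ge1}$ be dense in $Q$, and let $X_{K,j}=X_f$ for $f=4d[\cdot,K]+2|\cdot-z_j|$. Applying (2.1) to a point of $K$ nearest to $X_{K,j}$ shows that $X_{K,j}\in K$. Applying it to a point of $K$ nearest to $z_j$ shows that $|X_{K,j}-z_j|\le3d[z_j,K]$. Hence the mixture $\mu_K$ of the laws of the $X_{K,j}$ with weights $2^{-j}$ has support $K$. The estimate is (2.2) with $\delta=4d_H(K,K')$. ∎

*Remark 3.3.* For convex $K$ the barycentre of $\mu_K$ is a Lipschitz selector. No Lipschitz selector exists for the convex sets of an infinite-dimensional Banach space [17]. This is why the unknown is taken finite-dimensional.

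## 4. SHARPNESS OF THE SMOOTHNESS CONDITION

**THEOREM 4.1.** *There are a $2$-Lipschitz map $G$ from $R^2$ to the nonempty compact subsets of $R^2$ and a point $p_0$ with the following property. For every family of probability measures $\mu_p$ on $G(p)$, defined for $p$ near $p_0$, there is a function $\varphi\in C^1(R^2)$ with $\|\varphi\|_1<\infty$ (Definition 1.1) such that $p\mapsto\int\varphi\,d\mu_p$ is Lipschitz on no neighbourhood of $p_0$.*

In particular no such family is Lipschitz for the Wasserstein distance $W_1$. Yet $F(p,x)=x-G(p)$ satisfies all the hypotheses of [20, Theorem 3.1], with the identity as a prederivative.

We use a repeated replacement of one sheet by several, a scheme that also appears, with branched coverings, in [19]. Here a *sheet* is an isometry $\sigma(p)=\sigma(0)+Ap$ of the plane, restricted to a square. The moving point $\sigma(p)$ will be replaced by a ring of points which accompanies it, although each point of the ring moves with a reflected velocity.

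**LEMMA 4.1.** *Let $D$ be a closed square of side $d$, and let $1/\varepsilon\ge100$ be an integer. There is a family $\mathcal D$ of non-overlapping squares in $D$, of side $\varepsilon^7d$, of total area $(1-4\varepsilon)^4d^2$, and at distance at least $2\varepsilon d$ from $\partial D$, with the following property. For every sheet $\sigma$ over $D$, with linear part $A$, there is a $2$-Lipschitz map $H$ on $D$ with nonempty compact values such that*

*1. $H(p)\subset\bar B(\sigma(p),2\varepsilon^2d)$, and $H(p)=\{\sigma(p)\}$ if $d[p,\partial D]\le\varepsilon d$;*

*2. Over each square of $\mathcal D$ the map $H$ is a finite union of sheets $\sigma_i$. Their linear parts are $R_iA$, where the $R_i$ are reflections, and $|\sigma_i(p)-\sigma_j(p)|\ge4\varepsilon^7d$ for $i\ne j$.*

*Proof.* By scaling we may take $d=1$. Put
$$\Gamma=\{y\mid\varepsilon^2\le|y|\le\varepsilon^2+2\varepsilon^6\},\qquad \lambda(p)=\min\{1,(d[p,\partial D]/\varepsilon-1)_+\}.$$
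The map $\Sigma(p):=\sigma(p)+\lambda(p)\Gamma$ is $(1+2\varepsilon)$-Lipschitz. Let $H=\Sigma$ where $d[p,\partial D]\le2\varepsilon$. Divide the remaining square, on which $\lambda=1$, into squares of side $\varepsilon^4$.

Let $S$ be one of these, with centre $q$. For $p\in S$ put $u=A(p-q)$, so that $|u|\le\varepsilon^4$. Let $\nu(\theta)=(\cos\theta,\sin\theta)$ and $\tau(\theta)=\nu'(\theta)$, and let $R(\theta)$ be the reflection fixing $\nu(\theta)$. Define
$$\sigma_\theta(p):=\sigma(q)+\varepsilon^2\nu(\theta)+R(\theta)u .$$
Then
$$\sigma_\theta(p)-\sigma(p)=\varepsilon^2\nu(\theta)-2\langle\tau(\theta),u\rangle\tau(\theta)\in\Gamma .$$
The polar angle of this vector is $\theta-\arctan(2\varepsilon^{-2}\langle\tau(\theta),u\rangle)$, whose derivative in $\theta$ lies between $1/2$ and $3/2$.

Let $\sigma_i$ correspond to $\theta=2\pi i\varepsilon^4$, $1\le i\le\varepsilon^{-4}$. The polar angles go once around the circle, with consecutive gaps between $\pi\varepsilon^4$ and $3\pi\varepsilon^4$. So the points $\sigma_i(p)$ are at least $2\varepsilon^6$ apart, and the discs of radius $10\varepsilon^6$ about them cover $\Sigma(p)$.

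Write $s(p)=d[p,\partial S]$ and put
$$\rho(p)=10\varepsilon\big(\varepsilon^5-|s(p)-\varepsilon^5|\big)_+,\qquad\Delta(p)=\bigcup_i\bar B(\sigma_i(p),\rho(p)).$$
The map $\Delta$ is $(1+10\varepsilon)$-Lipschitz on $S$. Define $H=\Sigma\cup\Delta$ where $s\le\varepsilon^5$, and $H=\Delta$ where $s\ge\varepsilon^5$.

On $\partial S$ we have $\Delta\subset\Sigma$, and where $s=\varepsilon^5$ we have $\Sigma\subset\Delta$. Thus the definitions agree on all common boundaries. Every segment in $D$ splits into finitely many segments on each of which one formula applies, so $H$ is $2$-Lipschitz. Assertion 1 is clear from the formulas.

On the square $\{s\ge2\varepsilon^5\}$, of side $\varepsilon^4(1-4\varepsilon)$, the map $H$ is the union of the $\sigma_i$. Dividing all these squares into squares of side $\varepsilon^7$ gives a family $\mathcal D$ which does not depend on $\sigma$. ∎

*Proof of Theorem 4.1.* Put $\varepsilon_k=(k+10)^{-2}$, $d_0=1$ and $d_{k+1}=\varepsilon_k^7d_k$. Let $G_0(p)=\{p\}$ on $R^2$, and let $[0,1]^2$ be the only square of generation $0$.

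Suppose that over each square of generation $k$, of side $d_k$, the map $G_k$ consists of finitely many sheets at mutual distance at least $4d_k$. Replace each sheet by the map $H$ of Lemma 4.1 with $\varepsilon=\varepsilon_k$, and leave $G_k$ unchanged outside these squares. This defines a $2$-Lipschitz map $G_{k+1}$, together with the squares and sheets of generation $k+1$. New sheets with different parents are at least $(4-4\varepsilon_k^2)d_k$ apart, so the separation condition persists.

The maps $G_k$ converge uniformly to a $2$-Lipschitz map $G$, and
$$d_H(G(p),G_k(p))\le\sum_{j\ge k}2\varepsilon_j^2d_j<d_k .\tag{4.1}$$
If $p$ belongs to a square $D$ of generation $k$ and $d[p,\partial D]\le\varepsilon_kd_k$, then $G(p)=G_k(p)$. The set $\mathcal S$ of points lying in a square of every generation has area $\prod_k(1-4\varepsilon_k)^4>0$. Let $p_0$ be a point of density of $\mathcal S$.

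We next construct test functions. Put $w_k=1/\log(e+1/d_k)$. Since $\log(1/d_k)=14\sum_{j<k}\log(j+10)$, we have
$$\sum_kw_k=\infty,\qquad w_{k+1}\le w_k\le Cw_{k+1},\qquad \frac{w_{k+1}}{d_{k+1}}\ge\frac{2w_k}{d_k}.\tag{4.2}$$
Fix a smooth function $\eta$ on $R^2$ that equals $1$ for $|y|\le1$ and has support in $\{|y|<2\}$. For each square $D$ of generation $k$ fix a smooth $\chi_D$, $0\le\chi_D\le1$, supported in the interior of $D$ and equal to $1$ at the points of $D$ with $d[p,\partial D]\ge\varepsilon_kd_k$. Let $\chi_k$ be the sum of these functions. Then $\chi_k=1$ on $\mathcal S$.

Let $\sigma$ be a sheet of generation $k$ over $D$, with linear part $A$, and let $A_-$ be the linear part of its parent. Put
$$M_\sigma:=w_{k-1}A_-^T-w_kA^T,$$
omitting the first term if $k=0$. For $k\ge1$ we have $A=RA_-$ with $\operatorname{tr}R=0$. Hence in all cases $\operatorname{tr}(M_\sigma A)=-2w_k$. Define smooth $R^2$-valued functions
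$$u_k(p,x):=\sum_{D,\sigma}\chi_D(p)\,\eta\Big(\frac{x-\sigma(p)}{d_k}\Big)M_\sigma(x-\sigma(p)),\qquad U_K:=\sum_{k\le K}u_k,$$
where the first sum runs over generation $k$. Its terms have disjoint supports.

We claim that
$$\operatorname{div}_pu_k(p,x)=2w_k\chi_k(p)\qquad(x\in G(p)).\tag{4.3}$$
Both sides vanish unless $p$ is interior to a square $D$ of generation $k$. If $d[p,\partial D]\le\varepsilon_kd_k$, then $x=\sigma(p)$ for one sheet $\sigma$, so the derivatives of the cut-off functions are multiplied by zero. Otherwise, by (4.1), both cut-off functions of one term equal $1$ near $(p,x)$. In either case the divergence is $-\chi_D(p)\operatorname{tr}(M_\sigma A)$, which proves (4.3).

We also claim that the components $U_K^1,U_K^2$ satisfy, uniformly in $K$ and $p$,
$$|U_K^j(p,x)|\le C,\qquad\|U_K^j(p,\cdot)\|_1\le C.\tag{4.4}$$
Indeed, $|u_k|\le Cd_k$, $|D_xu_k|\le Cw_k$ and $|D_x^2u_k|\le Cw_k/d_k$. If $(p,x)$ lies in the support of the term belonging to a sheet, then both cut-off functions of every ancestor $\sigma$ of that sheet equal $1$ near $(p,x)$. The $x$-derivative of the ancestor's term is then $M_\sigma$. These matrices telescope along the chain of ancestors, and therefore
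$$\Big|\sum_{k=i}^KD_xu_k(p,x)\Big|\le Cw_i\qquad(i\ge0).$$
With $i=0$ this bounds $D_xU_K$. If $d_i<|x-y|\le d_{i-1}$, then by (4.2)
$$|D_xU_K(p,x)-D_xU_K(p,y)|\le Cw_i+Cd_{i-1}\sum_{k<i}\frac{w_k}{d_k}\le Cw_i\le\frac C{\log(e+1/|x-y|)} .$$
For $|x-y|>1$ the bound on $D_xU_K$ suffices. This proves (4.4).

Suppose now that, for some family $(\mu_p)$, every $\varphi$ with $\|\varphi\|_1<\infty$ gives a function that is Lipschitz near $p_0$. Modulo constants these $\varphi$ form a Banach space. It is covered by the closed, convex, symmetric sets of those $\varphi$ which give a $j$-Lipschitz function on $\bar B(p_0,1/j)$, for large integers $j$. By Baire's theorem there are an open neighbourhood $O$ of $p_0$ and a number $\Lambda$ such that
$$\Big|\int\varphi\,d(\mu_p-\mu_q)\Big|\le\Lambda\|\varphi\|_1|p-q|\qquad(p,q\in O).\tag{4.5}$$
In particular $\mu_p$ is weakly continuous on $O$.

Choose a smooth $\zeta\ge0$ with compact support in $O$ and $\int_{\mathcal S}\zeta>0$, and put $g_j(p,x)=\zeta(p)U_K^j(p,x)$. Let $e_1,e_2$ be the coordinate vectors. For small $s>0$,
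$$\iint\frac{g_j(p+se_j,x)-g_j(p,x)}s\,d\mu_p(x)\,dp=\frac1s\iint g_j(p,x)\,d(\mu_{p-se_j}-\mu_p)(x)\,dp .$$
By (4.4) and (4.5), the right side is at most $C\Lambda\int\zeta$. Let $s\to0$, sum over $j=1,2$, and use (4.3) and (4.4). This gives
$$2\sum_{k\le K}w_k\int_{\mathcal S}\zeta\ \le\ C\Lambda\int\zeta+C\int|\nabla\zeta| .$$
The right side does not depend on $K$, which contradicts (4.2). ∎

## 5. APPLICATION: STABILITY OF INEQUALITIES AND OF NONCONVEX PROGRAMS

Let $K\subset R^s$ be a closed convex cone with dual cone $K^+=\{y^*\mid\langle y^*,y\rangle\ge0\ \ \forall y\in K\}$. Consider the system of equations and inequalities
$$f(p,x)\in-K,\tag{5.1}$$
where $f:P\times R^m\to R^s$ is Lipschitz near a solution $(p_0,x_0)$. Denote by $\partial_xf(p,x)$ the generalized Jacobian of $f(p,\cdot)$.

**COROLLARY 5.1.** *Suppose that $|A^Ty^*|\ge\gamma>0$ for all unit vectors $y^*\in K^+$, all $(p,x)$ near $(p_0,x_0)$ and all $A\in\partial_xf(p,x)$. Then, near $(p_0,x_0)$, the system (5.1) has random solutions satisfying (3.1)–(3.3) with $F=f+K$.*

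*Proof.* Here $v_p(x)=d[f(p,x),-K]$, and only (b) needs verification. At a point outside $-K$ the function $d[\cdot,-K]$ is continuously differentiable, and its gradient is a unit vector $y^*\in K^+$. So if $v_p(x)>0$, the chain rule [7, Theorem 2.6.6] shows that every element of the generalized gradient $\partial v_p(x)$ has norm at least $\gamma$.

If we had $|\nabla v_p|(x)<\gamma'<\gamma$, then $x$ would be a local minimizer of $v_p+\gamma'|\cdot-x|$. The set $\partial v_p(x)$ would then contain a vector of norm at most $\gamma'$, a contradiction. ∎

The regularity condition of [20, Corollary 4.2] is the same inequality required for all unit vectors $y^*$.

Finally consider the program
$$\text{minimize } g(p,x)\quad\text{subject to } x\in G(p).\tag{5.2}$$
For convex programs, the sets of $\varepsilon$-optimal solutions have a Lipschitz dependence on the data [2]. Without convexity they may jump, but a Lipschitz estimate survives in law.

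**COROLLARY 5.2.** *Let $G$ be an $l$-Lipschitz map from a metric space $P$ to the nonempty compact subsets of $Q$. Let $g:P\times Q\to R$ be $L$-Lipschitz in each variable, and let $\varepsilon>0$. Then there are random vectors $x(p)$ which, for every outcome, are feasible and $\varepsilon$-optimal for (5.2), and which satisfy, for every $\beta>3$,*
$$|E\varphi(x(p))-E\varphi(x(p'))|\le C\|\varphi\|_\beta\,\frac{L+(L+2\varepsilon)l}{\varepsilon}\,d(p,p').$$

*Proof.* Put $f_p=\varepsilon^{-1}\big(g(p,\cdot)+(L+2\varepsilon)d[\cdot,G(p)]\big)$ and $x(p)=X_{f_p}$. If $y$ is a point of $G(p)$ nearest to $x(p)$, then $f_p(y)\le f_p(x(p))-2|y-x(p)|$. The second inequality in (2.1) forces $x(p)=y$, so $x(p)$ is feasible. The first inequality in (2.1) gives $\varepsilon$-optimality, and the estimate is (2.2). ∎

*Example.* Let $m=1$, $P=[-1,1]$, $G(p)=\{0,1\}$, $g(p,x)=px$ and $\varepsilon\le1/2$. The only $\varepsilon$-optimal solution is $0$ for $p=2\varepsilon$ and $1$ for $p=-2\varepsilon$. Hence no continuous deterministic choice exists, and the order $1/\varepsilon$ in Corollary 5.2 cannot be improved.
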